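\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\T{{\mathcal T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\title{Tight complexity of finding approximate local minima without storing the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding an $\epsilon$-approximate local minimum of a function on $\R^n$ with Lipschitz gradient and Hessian, when $n$ exceeds a fixed polynomial in $1/\epsilon$. Cubic regularization takes $O(\epsilon^{-3/2})$ iterations, whereas matrix-free methods take $O(\epsilon^{-7/4}\log n)$ Hessian-vector products. We prove that the latter bound is optimal, including its logarithm, for all randomized algorithms that use exact values, gradients and Hessian-vector products. We then remove the restriction to these operations. Suppose that the objective is an average of three functions, which an algorithm reads in passes. The algorithm may perform any computation on the function it is reading, but carries only $S\le n^2/\mathrm{poly}(1/\epsilon)$ bits to the next one. We show that it needs $\Omega(\epsilon^{-7/4}\log(n^2/S))$ passes, and $\Omega(\epsilon^{-7/4})$ passes even to find an $\epsilon$-stationary point. The bound for local minima is attained for $S$ between $n$ and $n^2$, up to factors polynomial in $1/\epsilon$ and $\log n$ at the two ends. With $O(n^2\log n)$ bits, $O(\epsilon^{-3/2})$ passes suffice. In this model, the rate of cubic regularization therefore requires nearly quadratic memory.
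\end{abstract}

\section{Introduction}
Consider the possibly non-convex problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}F(x),
\end{equation}
where $F$ belongs to the class $\mathcal F(L,\rho,\Delta)$ of functions with $L$-Lipschitz gradient, $\rho$-Lipschitz Hessian and $F(0)-\inf F\le\Delta$. A point $x$ is \emph{$\epsilon$-stationary} if $\|\nabla F(x)\|\le\epsilon$. It is an \emph{$\epsilon$-approximate local minimum} if in addition $\nabla^2F(x)\succeq-\sqrt{\rho\epsilon}\,I$. All bounds below are expressed through
\[
N=\Delta\rho^{1/2}\epsilon^{-3/2},\qquad \kappa=L/\sqrt{\rho\epsilon},\qquad\text{so that}\qquad N\sqrt\kappa=\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}.
\]
The cubic regularization method \cite{NP,CGT} reaches an approximate local minimum after $O(N)$ subproblems
\begin{equation}\label{CRS}\tag{CRS}
\min_{s\in\R^n}\ \tfrac12s^TAs+b^Ts+\tfrac\rho6\|s\|^3,
\end{equation}
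in which $A$ and $b$ are the current Hessian and gradient.

For large $n$ the matrix $A$ cannot be stored, and \eqref{CRS} is solved by matrix-free methods. Jiang, Yue and Zhou \cite{JYZ} reduced \eqref{CRS} to one approximate eigenvalue computation and one smooth convex problem. The eigenvalue computation is the only source of the factor $\log n$ in their bound. It is repeated along the outer iteration, and it dominates the running time in several of their experiments. Agarwal et al.~\cite{AABHM}, Carmon et al.~\cite{CDHS} and Royer and Wright \cite{RW} obtained methods for \eqref{eq:P} that use $N\sqrt\kappa$ Hessian-vector products up to logarithmic factors. For methods that use only gradients, the dependence on the dimension was reduced from $\log^6n$ \cite{JNJ} to $\log n$ \cite{ZL}. For stationary points, Li and Lin \cite{LL} showed that $O(N\sqrt\kappa)$ gradients suffice.

As for lower bounds, Carmon et al.~\cite{LB2} proved $\Omega(\epsilon^{-12/7})$ for deterministic first-order methods. Zhou \cite{Zhou} recently raised this to $\Omega(\epsilon^{-7/4})$, and Zhang et al.~\cite{Zhang} extended it to randomized methods. These bounds concern stationary points and contain no logarithm. Simchowitz et al.~\cite{SER} showed that a single eigenvector computation requires the factor $\log n$, which leaves open whether this cost can be shared among the outer iterations. Moreover, all these results assume a specific oracle. They say nothing about methods that sketch or compress the Hessian, or that solve problems on a part of the data exactly. Arjevani and Shamir \cite{AS} asked, in the convex setting, for multi-round lower bounds free of such structural assumptions.

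It is thus natural to ask whether the logarithm must be paid at every outer iteration, and whether any method can keep the rate $\epsilon^{-3/2}$ without storing the Hessian. We answer both questions, using two models.

In the \emph{oracle model}, a call at $(x,e)$ returns $F(x)$, $\nabla F(x)$ and $\nabla^2F(x)e$ exactly, and memory is unlimited. In the \emph{pass model}, $F=(F_1+F_2+F_3)/3$ with each $F_i\in\mathcal F(L,\rho,\Delta)$. The algorithm has a state of $S$ bits and a free random seed. In one pass it visits $F_1,F_2,F_3$ in turn. At each visit it replaces its state by an arbitrary measurable function of the state, the seed, the time and the \emph{entire} function $F_i$. Its output depends on the final state and the seed. For $N$ and $\kappa$ larger than an absolute constant, and success probability $1/2$, we prove the following.
\begin{itemize}
\item In the oracle model with $n\ge(N\kappa)^{13}$, an approximate local minimum costs $\Theta(N\sqrt\kappa\log n)$ calls (Theorems \ref{thm:oracle} and \ref{thm:upper}).
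\item In the pass model with $S\le n^2/(N\kappa)^{12}$, an approximate local minimum costs $\Omega(N\sqrt\kappa\log(n^2/S))$ passes, and a stationary point costs $\Omega(N\sqrt\kappa)$ passes (Theorem \ref{thm:pass}).
\item The pass bound for local minima is tight when $Cn\kappa\log^3n\le S\le n^2/(N\kappa\log n)^{12}$, where $C$ is an absolute constant. With $S\ge Cn^2\log n$ and $n\ge N\kappa$, $O(N)$ passes suffice (Theorem \ref{thm:upper}).
\end{itemize}
The lower bounds on passes also hold for the number of rounds used by three machines that each hold one $F_i$ and broadcast $S$ bits per round.

The proof forces the algorithm to solve about $N$ eigenvector problems one after another. There are two obstacles. First, the Hessian can change by only $O(\sqrt{\rho\epsilon})$ from one problem to the next, so almost all the data of each problem are visible from the start. We use quadratic forms with a large kernel, in which a small perturbation selects one vector, and prove that advance knowledge of the form reveals little about that vector. Second, an algorithm that reads all of $F_i$ can see the perturbations. We hide each of them in a list of exponentially many decoys, indexed by the solution of the previous problem.

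Several ingredients come from earlier work. Chains of gates whose back-reaction has a favorable sign are due to Carmon et al.~\cite{LB1}, and Zhou \cite{Zhou} combined an outer chain with stiff quadratic blocks. Bounding the growth of information about a planted vector follows \cite{SER}, and Lemma \ref{lem:transport} is a Wasserstein version of pointer chasing \cite{NW}. Intersections of random subspaces and the spherical Radon transform appear in the communication lower bounds of \cite{DKS} and \cite{KR}, respectively. Memory lower bounds for non-smooth convex problems with a gradient oracle were proved in \cite{MSSV}.

Section 2 constructs the quadratic building blocks. Section 3 chains them into a hard function. Section 4 proves the lower and upper bounds, and Section 5 concludes. Throughout, $c$ and $C$ are positive absolute constants whose values may change, and logarithms are natural. We write $I(\cdot\,;\cdot)$ for mutual information, $\sigma_V$ for the uniform law on the unit sphere of a subspace $V$, and $\sigma$ when $V$ is the whole space. Replacing $F$ by $F(\sqrt{\epsilon/\rho}\,x)\,\rho^{1/2}\epsilon^{-3/2}$, we assume from now on that
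\[
\rho=\epsilon=1,\qquad L=\kappa,\qquad\Delta=N.
\]

\section{Quadratic cells}
Let $\ell\ge3$ be an integer, and let $d/\ell$ be a multiple of a suitable absolute integer. A \emph{cell} is a random tuple $(M_1,M_2,\T,v)$. The matrices $M_1,M_2$ act on a vector $z$ that contains an output block $x\in\R^d$ and a disjoint input block $y$. For another vector $e$ we denote these blocks by $e_x,e_y$. The \emph{target} $\T$ is an affine subspace of the $y$-space. The \emph{answer} $v$ is uniform on the unit sphere of $\R^d$ and independent of $\T$.

Let $M$ be obtained by stacking $M_1$ and $M_2$, and let $E=\ker M$. A realization of the cell is \emph{regular} if the following hold with a fixed absolute constant $C_0$.
\begin{itemize}
\item[(R1)] $\|M\|\le C_0\ell$, and $\dist(z,E)\le C_0\|Mz\|$ for all $z$.
\item[(R2)] $\dim E\le d/100$, and $\|e\|\le2\|e_x\|$ for all $e\in E$.
\item[(R3)] There is $z^*\in E$, with blocks $x^*,y^*$ and $\|x^*\|=1$, such that one of the following holds, according to the type of the cell.

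\emph{Transport cell:} $\T=\{y^*\}$, $\|x^*-v\|\le1/100$, and $\|e_y\|=\|e_x\|$ for $e\in E$.

\emph{Saddle cell:} $\T$ is a linear subspace containing $y^*$, $x^*=v$, and $\dist(e_x,\R v)\le C_0\dist(e_y,\T)$ for $e\in E$.
\end{itemize}

A \emph{$(B,R)$-protocol} for a cell is a deterministic exchange of fixed-length messages, with at most $B$ bits in total, between party 1, who holds $M_1$, and party 2, who holds $M_2$. In the first phase they exchange any number of messages, with transcript $\Pi'$. Then both learn $\T$ and exchange $2R$ alternating messages, starting with party 1. Let $\Pi$ be the whole transcript. We shall prove, for $1\le\sqrt B\le cd/\ell$, that
\begin{equation}\label{eq:leak}
I(\T;\Pi')\le\beta\quad\text{and}\quad I(v;\Pi\mid\T)\le\beta,\qquad\text{where }\beta=C\ell\sqrt B\,e^{2R/\ell}.
\end{equation}

\subsection{The Transport Cell}
Let $p=d/100$ and regard $\R^p$ as a coordinate subspace of $\R^d$. Draw independent Haar matrices $U_1,\dots,U_\ell\in SO(d)$ and a uniform unit vector $a_0\in\R^p$. Put $a_j=U_ja_{j-1}$ and $\T=\{a_0\}$. Let $v$ be the normalization of $a_\ell+\xi$, where $\xi\sim\mathcal N(0,10^{-6}I/d)$ is independent.

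The variable is $z=(y,s_1,\dots,s_{\ell-1},x)$ with $y\in\R^p$ and $s_j\in\R^d$. Set $s_0=y/\sqrt\ell$ and $s_\ell=x/\sqrt\ell$. The vector $Mz$ consists of the blocks $\ell(s_j-U_js_{j-1})$ for $1\le j\le\ell$. The odd blocks form $M_1z$, and the even blocks form $M_2z$.

\begin{lem}\label{lem:transport}
The transport cell is regular with probability at least $1-e^{-cd}$. It satisfies \eqref{eq:leak} if $2R<\ell$ and $1\le\sqrt B\le d/\ell$.
\end{lem}
\begin{proof}
The kernel consists of the vectors $z(y)$ with $s_j=U_j\cdots U_1y/\sqrt\ell$. This gives (R2), and it gives (R3) with $z^*=z(a_0)$ whenever $\|\xi\|\le1/200$. For any $z$, the Cauchy--Schwarz inequality yields $\|s_j-U_j\cdots U_1s_0\|\le\|Mz\|/\sqrt\ell$. Hence $\|z-z(y)\|^2\le2\|Mz\|^2$. Since $\|M\|\le2\ell$, (R1) follows.

Clearly $I(\T;\Pi')=0$. Pad the second phase to $\ell-1$ messages. Let $\mathcal H_t$ consist of $\Pi'$, the first $t$ of these messages, and $a_0,\dots,a_t$. The holder of $U_t$ can compute both $a_t$ and message $t$ from $\mathcal H_{t-1}$ and its own input. By induction, the two inputs are independent given $\mathcal H_t$. Therefore the law $\nu_t$ of $U_{t+1}$ given $\mathcal H_t$ depends only on $\mathcal H_{t-1}$, where $\mathcal H_{-1}=\Pi'$. As $U_{t+1}$ is independent of $a_0,\dots,a_t$, we have $\E\KL(\nu_t\|\mathrm{Haar})\le B$.

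We use Talagrand's inequality on $SO(d)$ with the Frobenius metric: $W_2^2(\nu,\mathrm{Haar})\le(C/d)\KL(\nu\|\mathrm{Haar})$ for every law $\nu$ (see \cite[Chapter 5]{Meckes} and \cite{OV}). For a unit vector $a$, let $g_t(a)$ be the $W_2$-distance between $\sigma$ and the law of $Ua$, where $U\sim\nu_t$. The function $g_t$ is $1$-Lipschitz. Suppose that, given $\mathcal H_{t-1}$, the vector $a$ is uniform on the sphere of $\R^p$ or of $\R^d$. An optimal coupling of $\nu_t$ with Haar measure then gives
\[
\E g_t(a)^2\le\E W_2^2(\nu_t,\mathrm{Haar})/p\le CB/d^2 .
\]
Put $\delta_{t+1}=(\E g_t(a_t)^2)^{1/2}$. This is the root mean square distance between $\sigma$ and the law of $a_{t+1}$ given $\mathcal H_t$. The last display gives $\delta_1\le C\sqrt B/d$. Coupling $a_t$ optimally with a uniform vector, given $\mathcal H_{t-1}$, we get $\delta_{t+1}\le\delta_t+C\sqrt B/d$. Finally, joint convexity of $\KL$ and the formula for the divergence between two Gaussian laws yield
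\[
I(v;\Pi\mid\T)\le I(a_\ell+\xi;\mathcal H_{\ell-1})\le10^6d\,\delta_\ell^2\le C\ell^2B/d\le C\ell\sqrt B.\qedhere
\]
\end{proof}

\subsection{The Saddle Cell}
Let $\theta\le1/100$ be a small absolute constant, fixed in the next proof, and put
\[
p=d/\ell,\qquad J=\theta p,\qquad m=d+p,\qquad q=(m-J)/2.
\]
Let $\T$ be a uniformly random subspace of $\R^p$ of codimension $4J$. Let $u=(u_x,u_y)$ be uniform on the unit sphere of $\R^d\times\T$, and set $v=u_x/\|u_x\|$. Given $(\T,u)$, let $G_1,G_2\in\R^{q\times m}$ have independent $\mathcal N(0,I-uu^T)$ rows. For $z=(x,y)\in\R^d\times\R^p$ define
\[
M_iz=\frac{\ell}{\sqrt d}\,G_i\binom{x}{y/\sqrt\ell}.
\]
Let $G$ be obtained by stacking $G_1$ and $G_2$. Its kernel $V$ is a uniformly random $J$-dimensional subspace containing $u$. For a unit vector $w\in\R^m$ put $r(w)=(\ell+1)\|w_y\|^2$. We call $V$ \emph{balanced} if $|r-1|\le10^{-3}$ on its unit sphere.

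We record two facts about a standard Gaussian $k\times k'$ matrix $X$ with $k\le k'$. Its singular values lie within $\sqrt k+t$ of $\sqrt{k'}$, except with probability $2e^{-t^2/2}$ \cite{DS}. If $j=k'-k\ge4$, then $\|X^\dagger\|_F\le C\sqrt{k/j}$ and $\|X^\dagger\|\le C\sqrt{k'}/j$, except with probability $Ce^{-j}$ \cite[Proposition 10.4]{HMT}.

\begin{lem}\label{lem:regular}
With probability at least $1-Ce^{-cJ}$, $V$ is balanced and the saddle cell is regular.
\end{lem}
\begin{proof}
Every estimate below holds with the stated probability. We may represent $V$ as the column space of a matrix $H\in\R^{m\times J}$ with independent columns. The first column is a standard Gaussian vector of $\R^d\times\T$ with direction $u$, and the others are standard Gaussian in $\R^m$. The block $H_x$ is standard Gaussian. After averaging over $\T$, the first column of $H_y$ is rotationally invariant with norm $\chi_{p-4J}$. Thus $H_y$ is a standard Gaussian matrix whose first column has been multiplied by $1+O(\sqrt\theta)$. All singular values of $H_x/\sqrt d$ and $H_y/\sqrt p$ are therefore $1+O(\sqrt\theta)$. For small $\theta$, this shows that $V$ is balanced and that (R2) holds.

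Take $z^*=(u_x,\sqrt\ell\,u_y)/\|u_x\|$. Each $e\in E$ has the form $(H_x\alpha,\sqrt\ell H_y\alpha)$. Let $\alpha'$ be $\alpha$ without its first entry. Projection onto $\T^\perp$ annihilates the first column of $H_y$ and turns the others into a standard Gaussian $4J\times(J-1)$ matrix. Hence
\[
\dist(e_y,\T)\ge\tfrac12\sqrt{\ell J}\,\|\alpha'\|,\qquad\dist(e_x,\R v)\le2\sqrt d\,\|\alpha'\|.
\]
Since $\ell J=\theta d$, (R3) follows.

On $u^\perp$, the matrix $G$ is standard Gaussian of size $(m-J)\times(m-1)$. So $\|G\|\le3\sqrt m$, $\|G^\dagger\|_F\le C\sqrt{m/J}$ and $\|G^\dagger\|\le C\sqrt m/J$. Let $P$ be the projection onto the $y$-block. The law of $G$ is invariant under rotations of $u^\perp$. Concentration on the sphere of $u^\perp$, applied to each point of a $1/2$-net of the sphere of $\R^p$ with at most $5^p$ points, gives
\[
\|PG^\dagger\|\le C(\|G^\dagger\|_F+\sqrt p\,\|G^\dagger\|)/\sqrt m\le C/\sqrt J .
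\]
For $w=(x,y/\sqrt\ell)$ we have $w-G^\dagger Gw\in V$. Consequently
\[
\dist(z,E)\le(\|G^\dagger\|+\sqrt\ell\,\|PG^\dagger\|)\|Gw\|\le C\ell d^{-1/2}\|Gw\|=C\|Mz\|,
\]
which proves (R1).
\end{proof}

\subsubsection{Information Available in Advance}
The next lemma holds even for a single party who knows both matrices.

\begin{lem}\label{lem:advance}
Let $\Pi'$ be a function of $G$ with at most $2^B$ values, where $1\le\sqrt B\le cd/\ell$. Then $I(u;\Pi')\le C\ell\sqrt B$.
\end{lem}
\begin{proof}
The law $\mu$ of $u$ is invariant under $O(d)\times O(p)$. Comparing the Beta distributions of $\|u_y\|^2$ under $\mu$ and $\sigma$ shows that $\mu=f\sigma$ with $f$ proportional to $r^{-2J}$. Under the prior $\sigma$, rotational invariance would make $V$ Haar distributed and $u$, given $G$, uniform in $V$. Hence, under $\mu$, the subspace $V$ has density $Z(V)=\int f\,d\sigma_V$ with respect to Haar measure, and $u$ given $G$ has law $\mu_V=f\sigma_V/Z(V)$.

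We first show that $\mu_V$ is spread out when $V$ is balanced. Choose orthonormal coordinates in $V$ with $r(w)=\sum_ir_iw_i^2$. The field $w_i\partial_j-w_j\partial_i$ preserves $\sigma_V$. Applying it to $w_iw_jr^{-2J}$ and integrating, we find
\[
\E_{\mu_V}[w_i^2-w_j^2]=4J(r_j-r_i)\,\E_{\mu_V}[w_i^2w_j^2/r].
\]
Summing over $j$ gives $J\,\E w_i^2-1\le(J/2)\E w_i^2$. Mixed second moments vanish by symmetry, so $\E_{\mu_V}ww^T\preceq(2/J)I$. Balancedness also gives $\mu_V\le e^{J/200}\sigma_V$.

Let $k=\lceil\sqrt B\rceil\le J/100$. Let $X$ be the squared norm of the projection of $w$ onto a fixed subspace of $V$ of dimension less than $k$. Under $\sigma_V$, we have $\Pr(X>1/2)\le2e^{-J/10}$ and $\E(1-X)^{-1}\le2$. Splitting at $X=1/2$ and using the Cauchy--Schwarz inequality,
\[
\E_{\mu_V}[-\log(1-X)]\le4k/J+Ce^{J/200-J/20}\le Ck/J .
\]
Now draw $u_1,\dots,u_k$ independently from $\mu_V$, given $G$, and let $\Gamma$ be their Gram matrix. The Gram--Schmidt formula for the determinant shows that $\E[-\log\det\Gamma\mid V]\le Ck^2/J$ for balanced $V$.

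Suppose for a moment that $V$ is Haar distributed and the $u_i$ are drawn from $\sigma_V$. Their joint density with respect to $\sigma^k$ is then $\gamma_k(\det\Gamma)^{-(m-J)/2}$. This is the Blaschke--Petkantschin formula, which follows by comparing the Beta laws of the successive Gram--Schmidt projections. Since $\det\Gamma\le1$, the normalizing constant satisfies $\gamma_k\le1$.

Return to the actual law, and let $P'$ and $\E'$ denote conditioning on the event that $V$ is balanced. This event has probability at least $1/2$. Compare the law of $(u_1,\dots,u_k,V)$ under $P'$ with the law obtained by drawing from $\mu^k$ and then choosing $V$ uniformly among the subspaces containing the $u_i$. The likelihood ratio is at most $2Z(V)^{1-k}(\det\Gamma)^{-(m-J)/2}$. Moreover, $\E'[-\log Z]\le\log\E'[1/Z]\le\log2$. Thus
\[
\KL(P'_{u_1,\dots,u_k}\|\mu^k)\le k\log2+Cmk^2/J\le C\ell k^2 .
\]
Conditioning on $\Pi'$ increases the expected divergence by at most $B$. Divergence from a product law is superadditive, so
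\[
k\,\E'\KL(P'_{u\mid\Pi'}\|\mu)\le B+C\ell k^2 .
\]
Hence the mutual information under $P'$ is at most $C\ell\sqrt B$. Removing the conditioning adds at most $\log2+CBe^{-cJ}\le C$.
\end{proof}

\subsubsection{Growth of Information}
We need the following functional form of the Busemann--Straus--Grinberg inequality.

\begin{lem}[{\cite{BS,Grinberg}; see \cite[(3.19)]{Rubin}}]\label{lem:BSG}
Let $Y$ be a Haar distributed subspace of $\R^{m'}$ of dimension $\alpha m'$, where $0<\alpha<1$. For every probability density $g$ with respect to $\sigma$,
\[
\E\Big(\int g^\alpha\,d\sigma_Y\Big)^{m'}\le1 .
\]
\end{lem}

\begin{lem}\label{lem:saddle}
The saddle cell satisfies \eqref{eq:leak} for every $R$ if $1\le\sqrt B\le cd/\ell$.
\end{lem}
\begin{proof}
Given $u$, the target is independent of $G$. So $I(u,\T;\Pi')=I(u;\Pi')$, and Lemma \ref{lem:advance} bounds both $I(\T;\Pi')$ and $I(u;\Pi'\mid\T)$ by $C\ell\sqrt B$.

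Condition on $\T$ for the rest of the proof. Then $u$ is uniform on the sphere of a space of dimension $m'=m-4J$. The intersection $Y_i$ of this space with $\ker G_i$ is Haar distributed of dimension $\alpha m'=m'-q$, and $u$ given $G_i$ has law $\sigma_{Y_i}$. Let $\Pi_t$ consist of the first $t$ messages, counted over both phases. By the chain rule, $I(u;\Pi_t)=b_1(t)+b_2(t)$, where $b_i(t)$ is the sum of $I(u;\Pi_s\mid\Pi_{s-1})$ over the messages $s\le t$ of party $i$.

The matrices $G_1,G_2$ are independent given $(u,\Pi_{s-1})$. For a message of party 2, this implies
\[
I(u;\Pi_s\mid\Pi_{s-1},G_1)\le I(u,G_1;\Pi_s\mid\Pi_{s-1})=I(u;\Pi_s\mid\Pi_{s-1}).
\]
For a message of party 1, the left side is zero. Hence $I(u;\Pi_t\mid G_1)\le b_2(t)$.

Let $g_\pi$ be the density of $u$ given $\Pi_t=\pi$. Apply the variational inequality $\E_P\log\varphi\le\KL(P\|P_0)+\log\E_{P_0}\varphi$ conditionally on $(G_1,\Pi_t)$, with $P_0=\sigma_{Y_1}$ and $\varphi=g_{\Pi_t}^\alpha$. Together with Jensen's inequality and Lemma \ref{lem:BSG}, it gives
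\[
\alpha I(u;\Pi_t)\le I(u;\Pi_t\mid G_1)+\frac1{m'}\log\sum_\pi\E\Big(\int g_\pi^\alpha\,d\sigma_{Y_1}\Big)^{m'}\le b_2(t)+\frac B{m'} .
\]
Since $1/\alpha-1=(m-J)/(m-7J)\le1+1/\ell$, we obtain
\[
b_1(t)\le(1+1/\ell)\,b_2(t)+4B/m ,
\]
and likewise with the parties interchanged. A message changes only the term $b_i$ of its sender. Thus each message multiplies $\max(b_1,b_2)$ by at most $1+1/\ell$ and adds at most $4B/m$. Iterating over the second phase and averaging over $\T$,
\[
I(v;\Pi\mid\T)\le I(u;\Pi\mid\T)\le2e^{2R/\ell}(C\ell\sqrt B+4\ell B/m)\le\beta.\qedhere
\]
\end{proof}

\section{Chained problem}
Take $K+1$ independent cells $(M_1^{(k)},M_2^{(k)},\T_k,v_k)$ of the same type. The last one serves only to simplify notation. Put $\zeta_0=\T_1$ and $\zeta_k=(v_k,\T_{k+1})$ for $1\le k\le K$. These variables are independent, and $\zeta_1,\dots,\zeta_K$ have a common law $\nu$.

\subsection{The Hard Function}
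For $1\le k<K$, let $\mathcal C_k$ be a finite list of pairs $(w,\T)$, where $w\in\R^d$ is a unit vector and $\T$ is a possible target. The list is \emph{admissible} if the following hold.
\begin{itemize}
\item It contains $\zeta_k$.
\item Distinct entries satisfy $|w^Tw'|\le1/2$.
\item For each entry other than $\zeta_k$, called a \emph{decoy}, the projection of $w$ onto $\{e_x:e\in\ker M^{(k)}\}$ has norm at most $1/2$.
\end{itemize}

Fix three smooth nonnegative functions on $[0,\infty)$.
\begin{itemize}
\item The well $h$ has $h(t)=(t-1)^2/4$ on $[0,2]$. Its derivative is nondecreasing, and constant on $[4,\infty)$. Let $C_h$ be the Lipschitz constant of the gradient of $h(\|x\|^2)$, and put $\lambda=2C_0^2+C_h+1$.
\item The function $\psi$ is nonincreasing, equals $1$ on $[0,1/100]$, and vanishes on $[1/25,\infty)$. The \emph{gate} is $\psi_w(x)=\psi(\|x-w\|^2)$ for transport cells, and $\psi_w(x)=\psi(\|x-w\|^2)+\psi(\|x+w\|^2)$ for saddle cells.
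\item The reward $\omega$ has compact support and $-\lambda/2\le\omega'\le0$. It satisfies $\omega'=-\lambda/2$ on $[0,(20+2\sqrt{2\lambda})^2]$.
\end{itemize}
For $z=(z_1,\dots,z_K)$, define $\Phi=\Phi_1+\Phi_2+\Phi_3$ by
\begin{align*}
\Phi_i(z)&=\frac\Lambda2\sum_{k=1}^K\|M_i^{(k)}z_k\|^2\qquad(i=1,2),\\
\Phi_3(z)&=\sum_{k=1}^Kh(\|x_k\|^2)-\omega(\dist^2(y_1,\T_1))-\sum_{k=1}^{K-1}\ \sum_{(w,\T)\in\mathcal C_k}\psi_w(x_k)\,\omega(\dist^2(y_{k+1},\T)).
\end{align*}

\begin{thm}\label{thm:land}
There are absolute constants $\Lambda,\eta>0$ such that the following hold for regular cells and admissible lists.
\begin{itemize}
\item[(i)] Each $\Phi_i$ belongs to $\mathcal F(C\ell^2,C,CK)$. Both $\Phi(z)$ and $z^T\nabla\Phi(z)$ are at least $\|z\|^2/16-CK$.
\item[(ii)] Suppose that $\|\nabla\Phi(z)\|\le\eta$ and, for saddle cells, that $\nabla^2\Phi(z)\succeq-\eta I$. Then $\psi_{v_k}(x_k)=1$ for all $k\le K$.
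\end{itemize}
\end{thm}
\begin{proof}
The claim on $\Phi_1$ and $\Phi_2$ follows from (R1). The function $\Phi_3$ is a sum of functions of the disjoint groups of variables $y_1$, $(x_k,y_{k+1})$ and $x_K$. Within a group, the gates have disjoint supports. So each group contributes a function that is bounded below, is $O(1)$ at the origin, and has second and third derivatives of norm $O(1)$. This proves the claim on $\Phi_3$.

Fix $k$, write $M=M^{(k)}$, and put $Y=\Lambda\|Mz_k\|^2+\|x_k\|^2$. By (R1) and (R2),
\begin{equation}\label{eq:norm}
\|z_k\|\le2\|x_k\|+3C_0\|Mz_k\|.
\end{equation}
Thus $\|z_k\|^2\le8Y$ once $\Lambda\ge9C_0^2$. Each target is a linear subspace or a single unit vector, so $y^T\nabla\dist^2(y,\T)\ge-1/2$. If $\|x_k\|>2$, the gates vanish near $x_k$ and $2h'\ge1$. Hence
\begin{equation}\label{eq:coerc}
z_k^T\nabla_{z_k}\Phi(z)\ge Y-\lambda/4-C\,\mathbf 1\{\|x_k\|\le2\}.
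\end{equation}
Summing over $k$, and using $h(t)\ge t/2-1$ for the value of $\Phi$, completes (i).

We prove (ii) by induction on $k$. Let $\eta\le1$ and $\delta=\eta+\Lambda^{-1/2}$. The implied constants below do not depend on $\eta$ or $\Lambda$, and we take $\delta$ sufficiently small. By \eqref{eq:coerc}, $Y=O(1)$, so $\|Mz_k\|=O(\delta)$. If $\|x_k\|>2$, then \eqref{eq:coerc} gives $\|z_k\|^2/8\le\lambda/4+\|z_k\|$. So $\|x_k\|\le8+\sqrt{2\lambda}$ in all cases, and \eqref{eq:norm} yields $\dist(y_k,\T_k)<20+2\sqrt{2\lambda}$.

By (R1), $z_k$ is within $O(\delta)$ of some $z'\in E=\ker M$. Admissibility implies that all decoy gates vanish near $x_k$. If $k>1$, the induction hypothesis says that the gate of $\zeta_{k-1}$ equals $1$, and then the other gates of that list equal $0$. Freeze the other blocks and drop the index $k$. Near the given point, $\Phi$ equals a constant plus $\frac\Lambda2\|Mz\|^2+\phi(z)$, where
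\[
\phi(z)=h(\|x\|^2)+\tfrac\lambda2\dist^2(y,\T)-\tau\psi_v(x),\qquad0\le\tau\le\omega(0).
\]
The second and third derivatives of $\phi$ are $O(1)$. Therefore, for all $e\in E$, we have $|e^T\nabla\phi(z')|=O(\delta)\|e\|$. For saddle cells we also have $e^T\nabla^2\phi(z')e\ge-O(\delta)\|e\|^2$.

For a transport cell, take $e=z'-z^*$. The gradient of the gate is nonzero only where $\|x'-v\|\ge1/10$, and there $(x'-v)^T(x'-x^*)\ge0$. So the gate contributes a nonnegative amount to $e^T\nabla\phi(z')$. The gradient of the well vanishes at $x^*$. Thus $e^T\nabla\phi(z')\ge(\lambda-C_h)\|e_x\|^2$, and (R2) gives $\|e\|=O(\delta)$. Hence $\|x-v\|\le1/10$.

For a saddle cell, write $z'=tz^*+e$ with $e\in E$ and $e_x\perp v$. The gate again contributes a nonnegative amount, since $(x'\mp v)^Te_x=\|e_x\|^2$. Using $2h'\ge-1$ and (R3),
\[
e^T\nabla\phi(z')\ge-\|e_x\|^2+\lambda\dist^2(e_y,\T)\ge\|e_x\|^2 .
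\]
So $\|e\|=O(\delta)$. It follows that the even function
\[
g(t)=\phi(tz^*)=h(t^2)-\tau\psi((t-1)^2)-\tau\psi((t+1)^2)
\]
satisfies $g'(t)=O(\delta)$ and $g''(t)\ge-O(\delta)$. For $t\ge0$, all nonzero terms of $g'(t)$ have the sign of $t-1$. Hence $2th'(t^2)=O(\delta)$, and $t$ is within $O(\delta)$ of $0$ or $\pm1$. The first possibility is excluded by $g''(0)=-1$. Thus $x$ is within $1/10$ of $\pm v$.
\end{proof}

\subsection{A Game with Scheduled Disclosure}
Both lower bounds reduce to the following game. Party $i\in\{1,2\}$ holds all the matrices $M_i^{(k)}$, and the parties share a random seed. There are $K$ epochs, each with $2R$ alternating messages, and at most $B$ bits are sent in total. At the start of epoch $k$, the value of $\zeta_{k-1}$ is disclosed to both parties. The \emph{history} after epoch $k$ consists of the seed, $\zeta_{<k}=(\zeta_0,\dots,\zeta_{k-1})$, and the transcript $\Pi^k$ of the first $k$ epochs.

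\begin{lem}\label{lem:game}
Suppose that the cell satisfies \eqref{eq:leak}. For $1\le k\le K$, let $\mathcal B_k$ be a set determined by the history after epoch $k$, with $\nu(\mathcal B_k)\le e^{-d/400}$. Then
\[
\Pr(\zeta_k\in\mathcal B_k\text{ for some }k)\le400K(2\beta+1)/d .
\]
\end{lem}
\begin{proof}
Fix the seed, and let $\mathcal O_j$ denote all cells other than cell $j$. Given $\mathcal O_{k+1}$, the transcript $\Pi^k$ is a first-phase transcript for cell $k+1$. Given $\mathcal O_k$, it is the transcript of a $(B,R)$-protocol for cell $k$. Since $\T_{k+1}$ is independent of $\mathcal O_{k+1}$, and $v_k$ is independent of $(\mathcal O_k,\T_k)$, the chain rule gives
\[
I(\zeta_k;\Pi^k,\zeta_{<k})\le I(\T_{k+1};\Pi^k\mid\mathcal O_{k+1})+I(v_k;\Pi^k\mid\mathcal O_k,\T_k)\le2\beta .
\]
The data processing inequality for the indicator of $\zeta_k\in\mathcal B_k$ gives $\Pr(\zeta_k\in\mathcal B_k)\,d/400\le2\beta+\log2$. Now sum over $k$.
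\end{proof}

\section{Complexity to reach an approximate local minimum}

\subsection{A Lower Bound for Limited Memory}
\begin{thm}\label{thm:pass}
Let $N,\kappa\ge C$ and $1\le S\le n^2/(N\kappa)^{12}$. Consider an algorithm in the pass model that succeeds with probability at least $1/2$ on every instance.
\begin{itemize}
\item[(i)] If it finds an $\epsilon$-approximate local minimum, it needs at least $cN\sqrt\kappa\log(n^2/S)$ passes.
\item[(ii)] If it finds an $\epsilon$-stationary point, it needs at least $cN\sqrt\kappa$ passes.
\end{itemize}
Both statements remain true if each update and the output may depend on all earlier states.
\end{thm}
\begin{proof}
\emph{Parameters.} Let $Q=n^2/S$, $\ell=\lfloor c\sqrt\kappa\rfloor$ and $K=\lfloor cN\rfloor$. For (i), use saddle cells and $R=\lfloor(\ell/8)\log Q\rfloor$. For (ii), use transport cells and $R=\lfloor\ell/3\rfloor$. We show that $KR$ passes do not suffice.

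A cell has at most $(\ell+1)d$ variables. Take the largest permitted $d$ with $K(\ell+1)d\le n$, and let the functions ignore the remaining coordinates. Since $n\ge(N\kappa)^6$, we have $d\ge cn/(K\ell)$. With $B=3KRS$,
\begin{equation}\label{eq:small}
K\beta/d\le C(K\ell)^{5/2}Q^{-1/4}\sqrt{\log Q}\le CQ^{-1/24}\sqrt{\log Q}.
\end{equation}
This is as small as we wish when $N,\kappa\ge C$. In particular $\sqrt B\le cd/\ell$, so \eqref{eq:leak} holds, and the bound in Lemma \ref{lem:game} is at most $1/100$.

Set $F_i(z)=6b^2\eta^{-1}\Phi_i(z/b)$, with $b$ a large absolute constant. By Theorem \ref{thm:land}(i), $F_i\in\mathcal F(\kappa,1,N)$ for regular cells and admissible lists, provided that the constants in $\ell$ and $K$ are small. If $bz$ is a correct output for $F$, then $z$ meets the hypotheses of Theorem \ref{thm:land}(ii), even with $\eta/2$ in place of $\eta$.

Let each list have $D=\lceil e^{d/100}\rceil$ entries. Place $\zeta_k$ at a uniformly random position, and draw the decoys independently from $\nu$. A given pair of entries violates admissibility with probability at most $2e^{-d/8}$. By (R2), a given decoy has too large a projection with probability at most $2e^{-d/20}$. Thus all cells are regular and all lists are admissible with probability at least $99/100$. We let the algorithm act arbitrarily on functions outside the class.

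\emph{Three parties.} View the successive states as messages of three parties. Party 3 holds $\zeta_0$ and the lists, which determine $F_3$. Modify this party so that, with probability $1/100$, it sends uniformly random strings throughout. This changes the success probability by at most $1/100$.

For a transcript prefix $\pi$, let $\varphi_k(\pi)$ be the probability, given $\zeta_0,\dots,\zeta_k$, that party 3 produces its messages in $\pi$ when it is fed the other messages of $\pi$. The modification ensures that $\varphi_k\ge2^{-B}/100$. Given $\zeta_{<K}$, the lists are independent of the cells. So, given the cells, a full transcript $\pi$ that is consistent with parties 1 and 2 has probability $\varphi_{K-1}(\pi)$.

Divide the passes into $K$ epochs of $R$ passes. In the \emph{simulated run}, a message $\mathsf m$ of party 3 in epoch $k$ is drawn with probability $\varphi_{k-1}(\pi,\mathsf m)/\varphi_{k-1}(\pi)$, where $\pi$ is the current prefix. Parties 1 and 2 can generate these messages from $\zeta_{<k}$ and shared randomness. Hence the simulated run is an instance of the game of Section 3.2.

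\emph{Comparison of the two runs.} Let $\pi^k$ be the prefix of $\pi$ after epoch $k$. By telescoping, the likelihood ratio of the real to the simulated joint law of cells and transcript is
\[
\prod_{k=1}^{K-1}f_k(\zeta_k),\qquad f_k(\zeta_k)=\frac{\varphi_k(\pi^k)}{\varphi_{k-1}(\pi^k)} .
\]
The function $f_k$ is determined by $(\pi^k,\zeta_{<k})$; fix these. Let $g(\mathcal C_k)$ be the probability that party 3 agrees with $\pi^k$, given $\zeta_{<k}$ and $\mathcal C_k$, divided by $\varphi_{k-1}(\pi^k)$. Given $\zeta_{<k}$, the list $\mathcal C_k$ has law $\nu^D$. So $g$ is a density with respect to $\nu^D$, bounded by $100\cdot2^B$. Since the position of $\zeta_k$ is uniform, $f_k$ is the average of the $D$ marginal densities of $g$. Superadditivity and convexity give $\KL(f_k\nu\|\nu)\le(B+5)/D$. By the inequalities of Pinsker and Markov, the set $\mathcal B_k=\{f_k<1-1/(100K)\}$ satisfies
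\[
\nu(\mathcal B_k)\le100K\sqrt{(B+5)/D}\le e^{-d/400}.
\]

Let $bz$ be the output, and let $\mathcal B_K$ be the set of pairs $(w,\T)$ with $\psi_w(x_K)>0$. This set also has measure at most $e^{-d/400}$. By Lemma \ref{lem:game}, with probability at least $99/100$ the simulated run has $\zeta_k\notin\mathcal B_k$ for every $k\le K$. On this event the likelihood ratio is at least $99/100$. Therefore $\psi_{v_K}(x_K)=0$ with probability at least $98/100$ in the real run. By Theorem \ref{thm:land}(ii), the original algorithm fails on a valid instance with probability at least $96/100$, a contradiction.
\end{proof}

\subsection{A Lower Bound for Hessian-Vector Products}
Exact oracle answers contain infinitely many bits, so Theorem \ref{thm:pass} does not apply directly. We mask the low-order bits by a small random quadratic form.

\begin{thm}\label{thm:oracle}
Let $N,\kappa\ge C$ and $n\ge(N\kappa)^{13}$. Suppose that a randomized algorithm in the oracle model finds an $\epsilon$-approximate local minimum of every $F\in\mathcal F(L,\rho,\Delta)$ with probability at least $1/2$. Then it needs at least $cN\sqrt\kappa\log n$ calls.
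\end{thm}
\begin{proof}
Use the parameters of Theorem \ref{thm:pass}(i) with $S=\lceil Cn\log n\rceil$, for which $Q\ge n^{12/13}\ge(N\kappa)^{12}$. Take $\mathcal C_k=\{\zeta_k\}$, with no decoys. Let $\Xi$ be an independent symmetric Gaussian matrix on the variables of $\Phi$, with variance $1$ off the diagonal and $2$ on it. Put
\[
\tilde\Phi(z)=\Phi(z)+\tfrac12n^{-2}z^T\Xi z,\qquad F(z)=2b^2\eta^{-1}\tilde\Phi(z/b).
\]
With probability at least $98/100$, the cells are regular and $\|\Xi\|\le3\sqrt n$. Theorem \ref{thm:land}(i) then shows that $F\in\mathcal F(\kappa,1,N)$ and that every correct output $bz$ has $\|z\|\le C\sqrt K$. At such a point the perturbation changes the gradient and Hessian by less than $\eta/2$. So Theorem \ref{thm:land}(ii) gives $\psi_{v_K}(x_K)=1$.

Suppose that the algorithm makes at most $K\lfloor R/2\rfloor$ calls, and divide them into $K$ epochs of $\lfloor R/2\rfloor$ calls. In the \emph{truncated run}, the calls of epoch $k$ are answered after deleting the terms of $\mathcal C_k,\dots,\mathcal C_{K-1}$ from $\Phi_3$. Each answer is then determined by $\zeta_{<k}$ and by two products with the constant matrix $H=H_1+H_2+n^{-2}\Xi$, where $H_i=\nabla^2\Phi_i$.

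We may orthonormalize the vectors being multiplied, obtaining $e_1,e_2,\dots$. Let $P_t$ be the projection onto the orthogonal complement of $e_1,\dots,e_{t-1}$. By symmetry of $H$, the only new information in product $t$ is $P_tHe_t$. Given the cells and the earlier products, the compression of $\Xi$ to the range of $P_t$ is again a Gaussian matrix of the same kind, by rotational invariance (see \cite{SER}). Hence $P_tHe_t$ is conditionally Gaussian, with mean $P_t(H_1+H_2)e_t$ and covariance $n^{-4}(P_t+e_te_t^T)$.

Let party $i$ send $H_ie_t$ with Euclidean error at most $n^{-5}$, which takes at most $S$ bits, and draw the Gaussian noise from the shared seed. This turns the truncated run into an instance of the game of Section 3.2. The total variation error is at most $2KRn^{-3}\le1/100$.

Let $\mathcal B_k$ be the set of pairs $(w,\T)$ such that $w$ is within $1/5$ of $\pm x_k$ for some point $bz$ queried in the first $k$ epochs. For $k=K$, include the output among these points. Then $\nu(\mathcal B_k)\le2(KR+1)e^{-d/8}\le e^{-d/400}$. By Lemma \ref{lem:game}, with probability at least $98/100$ the truncated run has $\zeta_k\notin\mathcal B_k$ for all $k$. On this event every deleted term vanishes near the point at which it was deleted. So the truncated and real runs coincide, and $\psi_{v_K}(x_K)=0$ at the output. The algorithm therefore fails on a valid instance with probability at least $96/100$.
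\end{proof}

\subsection{Matching Upper Bounds}
The method below alternates an approximate eigenvalue computation with a convex solve, as in \cite{CDHS,RW,JYZ}, and part (i) is essentially known. We give the proof in order to account for memory and precision.

\begin{thm}\label{thm:upper}
Let $N,\kappa\ge2$ and $n\ge N\kappa$. An $\epsilon$-approximate local minimum can be found with probability at least $2/3$ using
\begin{itemize}
\item[(i)] $O(N\sqrt\kappa\log n)$ calls in the oracle model;
\item[(ii)] $O(N\sqrt\kappa\,[\log(n^2/S)+\log(N\kappa\log n)])$ passes, if $Cn\kappa\log^3n\le S\le n^2$;
\item[(iii)] $O(N)$ passes, if $S\ge Cn^2\log n$.
\end{itemize}
\end{thm}
\begin{proof}
Fix a block size $1\le j\le n$ and put $t=\lceil C\sqrt\kappa\log(nN\kappa/j)\rceil$. Start from the origin. At the current point $x$, with Hessian $A$ and gradient $b$, draw a standard Gaussian matrix $X\in\R^{n\times j}$. Compute $A^iX$ and $A^ib$ for $i\le t+1$, which takes $O(t)$ passes. Let $P$ be the Chebyshev polynomial of degree $t$ for the interval $[-1/16,\kappa]$. Then $|P|\le1$ on this interval, and $|P|\ge\frac12e^{ct/\sqrt\kappa}$ on $(-\infty,-1/8]$.

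Look for a unit vector $\alpha$ such that $w=P(A)X\alpha$ satisfies $\|w\|\ge1$ and $w^TAw\le-\|w\|^2/30$. If there is one, take a step $s$ of length $1/40$ along $\pm w$ with $b^Ts\le0$. The objective of \eqref{CRS} at $s$ is at most $-c$, so $F$ decreases by at least $c$.

Suppose that $A$ has a unit eigenvector $e$ with eigenvalue below $-1/8$. Except with probability $c'/N$, where $c'$ is as small as we wish, we have $\|X^Te\|\ge c\sqrt j/N$ and $\|X\|\le CN\sqrt n$. For $\alpha=X^Te/\|X^Te\|$, the component of $w$ along $e$ is at least $\frac12e^{ct/\sqrt\kappa}\|X^Te\|$ in absolute value. The part of $w$ belonging to eigenvalues in $[-1/16,\kappa]$ has norm at most $\|X\|$. By the choice of $t$, it follows that $\|w\|\ge2$ and $w^TAw\le-\|w\|^2/20$, so the search succeeds.

If the search fails, we may thus assume that $A\succeq-I/8$. Since $\|b\|\le\sqrt{2\kappa N}$, Chebyshev iteration of degree $t$ gives $s$ with $\|(A+I/4)s+b\|\le1/100$. If $\|s\|\le1/2$, then
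\[
\|\nabla F(x+s)\|\le\tfrac1{100}+\tfrac18+\tfrac18<1,\qquad\nabla^2F(x+s)\succeq-\tfrac58I,
\]
and we output $x+s$. Otherwise we take the step $s/(2\|s\|)$, at which the objective of \eqref{CRS} is at most $\frac1{200}-\frac1{32}+\frac1{48}<0$. Hence $O(N)$ iterations suffice, and we stop after that many in any case. Taking $j=1$ proves (i).

Along the iterates, $\|\nabla^2F_i\|\le n$ and $\|\nabla F_i\|\le n^{O(1)}$. The vectors $w$, $Aw$ and $s$ are combinations of the stored vectors with coefficients of size $n^{O(t)}$. Fixed-point numbers with $O(t\log n)$ bits therefore make all errors smaller than any prescribed inverse power of $n$, and every inequality above has constant slack. The memory used is $O(njt^2\log n)=O(nj\kappa\log^3n)$ bits. Taking $j=\lfloor S/(Cn\kappa\log^3n)\rfloor$ proves (ii). For (iii), accumulate $A$ and $b$ with $O(\log n)$ bits per entry in one pass, and carry out the iteration in memory.
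\end{proof}

\section{Conclusion}
We have shown that, in dimension at least a fixed polynomial in $1/\epsilon$, approximate local minima cost $\Theta(\epsilon^{-7/4}\log n)$ Hessian-vector products. In view of \cite{LL}, they are harder than stationary points by a factor $\log n$. In the worst case, the eigenvalue computations of successive outer iterations cannot be amortized. In the pass model, the exponent $7/4$ persists for every algorithm with at most $n^2/(N\kappa)^{12}$ bits of memory, even for stationary points, whereas $O(n^2\log n)$ bits give the exponent $3/2$.

We have not optimized the exponents $12$ and $13$, and the trade-off for memory between $n^2/(N\kappa)^{12}$ and $n^2$ remains open. Our construction uses three component functions, and we do not know whether two suffice. For stationary points, the pass lower bound agrees with the gradient count of \cite{LL}, whose method stores $O(n)$ real numbers; we have not analyzed that method in finite precision.

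\end{document}
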